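# A Short Regret Analysis for Sketched Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

CBSCFD [Chen *et al.*, 2020] speeds up linear contextual bandits by replacing the covariance matrix with a sketch of size $m$. We give a short, self-contained proof of its regret bound, with the original confidence radius and constants. We view the sketch as ridge regression with a growing penalty. One scalar potential then controls both the estimation error and the regret, and the unsketched covariance matrix never appears. The proof covers the doubled buffer of the published algorithm, which the original determinant argument does not. It also yields a regret bound that does not involve the dimension.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of several vectors in $\mathbb R^d$ and receives a noisy linear reward. Upper-confidence methods [Auer, 2002; Abbasi-Yadkori *et al.*, 2011] are the standard approach, but their covariance matrix takes order $d^2$ time to update.

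Kuzborskij *et al.* [2019] reduced this cost to $O(md)$ with the Frequent Directions (FD) sketch [Liberty, 2013; Ghashami *et al.*, 2016]. Chen *et al.* [2020] added the total shrinkage $\Delta_T$ of FD back to the diagonal. Their main theorem bounds the regret of the resulting algorithm, CBSCFD, by $\tilde O((\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T})\sqrt{mT})$. Later work adapts the sketch size [Wen *et al.*, 2024] or uses the sketch in federated bandits [Yang *et al.*, 2026]. We know of no later simplification of the proof.

The original proof splits the estimation error into noise and bias. It moves the noise to the norm of the unsketched matrix, applies the vector self-normalized inequality there, and moves the resulting determinant back to the sketch. The regret sum then needs a determinant recursion with correction factors.

We avoid this round trip by adapting three known ideas. The first is the ridge regression loss identity [Azoury and Warmuth, 2001; Zhdanov and Vovk, 2009]. The second is the adaptive Gaussian mixture, which Flynn *et al.* [2023] used to build confidence sets for unsketched bandits. The third is the tracking of eigenvalue increments [Auer, 2002; Carpentier *et al.*, 2020]. Our contributions are the following.

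- We show that spectral compensation preserves the regression identity and the eigenvalue argument as inequalities in the needed direction. This proves the theorem of Chen *et al.* without any FD error bound or vector concentration inequality.
- We obtain the stated constants for the published buffer of $2m$ rows. The original potential lemma fails for that buffer.
- With a different exploration parameter, the same argument gives regret $\tilde O((\sqrt m+\sqrt{\Delta_T})\sqrt{mT})$.

## 2 Preliminaries

This section fixes the notation, the bandit model and the algorithm.

### 2.1 Notation and Definition

We write $\|x\|_A^2=x^\top Ax$. The $i$-th largest eigenvalue and singular value of $A$ are $\nu_i(A)$ and $\sigma_i(A)$. We use three textbook facts.

- If $A\preceq B$, then $\nu_i(A)\le\nu_i(B)$ for every $i$.
- If $A\succ0$, then $\det(A+xx^\top)=(1+\|x\|_{A^{-1}}^2)\det A$.
- A nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality).

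### 2.2 Problem Setting

In round $t\le T$, the learner sees contexts $x_{t,a}\in\mathbb R^d$, chooses $x_t=x_{t,a_t}$ and observes $y_t=x_t^\top\theta_*+\eta_t$. We assume $\|x_{t,a}\|_2\le L$ and $\|\theta_*\|_2\le S$. As in Chen *et al.* [2020], rewards lie in $[0,1]$. We use this only for the means $x_{t,a}^\top\theta_*$.

Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_t,\eta_1,\dots,\eta_{t-1}$. A sequence is *predictable* if its $t$-th term is a function of these variables. The noise satisfies $\mathbb E_t\exp(u\eta_t)\le\exp(u^2R^2/2)$ for all real $u$.

Let $x_t^*$ be a context of largest mean in round $t$. Then
$$r_t=(x_t^*-x_t)^\top\theta_*\in[0,1],\qquad \mathrm{Regret}(T)=\sum_{t\le T}r_t\le\Big(T\sum_{t\le T}r_t^2\Big)^{1/2}.\tag{1}$$

### 2.3 The CBSCFD Algorithm

The parameters are $\lambda,\beta>0$, a sketch size $m\le d$ and a buffer size $\ell$ with $m\le\ell\le2m$. Initially $\alpha_0=\lambda$, and $Z_0$ consists of $\ell-m$ zero rows. Define
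$$\widehat V_t=Z_t^\top Z_t+\alpha_tI,\qquad \widehat\theta_t=\widehat V_t^{-1}\sum_{s\le t}y_sx_s .$$
Round $t$ has three steps.

1. Choose a context $x_t$ maximizing $x^\top\widehat\theta_{t-1}+\beta\|x\|_{\widehat V_{t-1}^{-1}}$. Append $x_t^\top$ to $Z_{t-1}$ to form $Z_t$.
2. If $Z_t$ has $\ell$ rows, *shrink* it: set $\delta_t=\sigma_m^2(Z_t)$, take an SVD $Z_t=U\Sigma W^\top$, replace $Z_t$ by $\sqrt{\max\{\Sigma^2-\delta_tI,0\}}\,W^\top$, and delete zero rows. Otherwise set $\delta_t=0$.
3. Set $\alpha_t=\alpha_{t-1}+\delta_t$.

Thus $\alpha_t=\lambda+\Delta_t$, where $\Delta_t=\sum_{s\le t}\delta_s$. The choice $\ell=2m$ is the published algorithm. The choice $\ell=m$ is the version without space doubling.

## 3 Main Results

We begin with the one property of the sketch that we need. We then derive the regret bounds from three lemmas and compare the argument with the original.

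### 3.1 The Effect of Spectral Compensation

Let $M_t=\widehat V_{t-1}+x_tx_t^\top$.

**Property 1.** *In every round, $M_t\preceq\widehat V_t\preceq M_t+\delta_tI$. If round $t$ shrinks, then $\nu_i(\widehat V_t)=\alpha_t$ for $i\ge m$.*

*Proof.* Without a shrink, $\widehat V_t=M_t$. A shrink keeps the eigenvectors of $M_t$ and replaces each eigenvalue $\alpha_{t-1}+\sigma_i^2$ by $\alpha_{t-1}+\max\{\sigma_i^2,\delta_t\}$. Here the $\sigma_i$ are the singular values before shrinking, padded with zeros, and $\delta_t=\sigma_m^2$. □

### 3.2 Regret Analysis

Define the width, the prediction error and the potential by
$$w_t=\|x_t\|_{\widehat V_{t-1}^{-1}},\qquad e_t=x_t^\top(\widehat\theta_{t-1}-\theta_*),\qquad \Gamma_t=\sum_{s\le t}\log(1+w_s^2).$$
The sequences $(w_t)$ and $\mathbf e=(e_t)$ are predictable. For a real sequence $\mathbf c=(c_t)$ and an integer $n\ge1$, put
$$D_t(\mathbf c)=\sum_{s\le t}\Big(\eta_s^2-\frac{(\eta_s-c_s)^2}{1+w_s^2}\Big),\qquad \gamma(n)=n\log\Big(1+\frac{TL^2}{n\lambda}\Big),$$
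and let $\gamma(0)=0$. Throughout, $0\le t\le T$ and $\delta\in(0,1)$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *We have $\|\widehat\theta_t-\theta_*\|^2_{\widehat V_t}\le S^2\alpha_t+D_t(\mathbf e)$.*

**Lemma 2.** *Let $\mathbf c$ be predictable. With probability at least $1-\delta$, for all $t$,*
$$D_t(\mathbf c)\le R^2\big(2\log(1/\delta)+\Gamma_t\big).$$

**Lemma 3.** *We have $\Gamma_t\le\gamma(n)$ for every $n\ge\ell$. If $t=0$ or round $t$ shrinks, then also $\Gamma_t\le\gamma(m-1)+d\log(\alpha_t/\lambda)$.*

The lemmas give a dimension-free bound at once.

**Theorem 1.** *With probability at least $1-\delta$, if*
$$\beta^2\ge S^2(\lambda+\Delta_T)+R^2\big(2\log(1/\delta)+\gamma(\ell)\big),\tag{2}$$
*then $\mathrm{Regret}(T)\le\sqrt{(4\beta^2+1)\,T\gamma(\ell)}$.*

*Proof.* Consider a round with $\|\widehat\theta_{t-1}-\theta_*\|_{\widehat V_{t-1}}\le\beta$. Cauchy–Schwarz and the choice of $x_t$ give
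$$x_t^{*\top}\theta_*\le x_t^{*\top}\widehat\theta_{t-1}+\beta\|x_t^*\|_{\widehat V_{t-1}^{-1}}\le x_t^\top\widehat\theta_{t-1}+\beta w_t,$$
so $r_t\le e_t+\beta w_t$. Since $0\le r_t\le1$, we get $r_t^2(1+w_t^2)\le2e_t^2+2\beta^2w_t^2+w_t^2$, that is,
$$r_t^2\le\frac{2e_t^2}{1+w_t^2}+(2\beta^2+1)\frac{w_t^2}{1+w_t^2}.\tag{3}$$

On the event of Lemma 2 with $\mathbf c=\mathbf e$, Lemmas 1 and 3 and condition (2) show that every round is of this kind. Sum (3), using $|e_t|\le\beta w_t$ and $u/(1+u)\le\log(1+u)$. This gives $\sum_tr_t^2\le(4\beta^2+1)\Gamma_T$. Now apply Lemma 3 and (1). □

The next result is Theorem 2 of Chen *et al.* [2020].

**Theorem 2.** *Let*
$$\beta_T(\delta)=R\sqrt{2\log\frac1\delta+m\log\Big(1+\frac{TL^2}{m\lambda}\Big)+d\log\Big(1+\frac{\Delta_T}{\lambda}\Big)}+S\sqrt{\lambda+\Delta_T}.$$
*With probability at least $1-\delta$, if $\beta\ge\max\{1,\beta_T(\delta)\}$, then*
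$$\mathrm{Regret}(T)\le\beta\sqrt{8mT\log\Big(1+\frac{TL^2}{m\lambda}\Big)}.$$

*Proof.* For $\ell=m$, the hypothesis implies (2) and $4\beta^2+1\le5\beta^2$. So Theorem 1 gives the bound, with $5$ in place of $8$. For larger buffers, Appendix B obtains the stated radius and constant from the same three lemmas and (3). □

**Remark 1.** The original statement sets $\beta=\beta_T(\delta)$. Since $\Delta_T$ depends on the run, we state an implication that holds on a high-probability event. It includes the case of equality.

**Remark 2.** The condition $\beta\ge1$ is implicit in the original proof, in the step $\min\{\beta w,1\}\le\beta\min\{w,1\}$. It cannot simply be dropped. Take $T=1$, $m=d=2$, $R=0$, $L=S=1$, $\theta_*=(1,0)$, and contexts $(1/2,0)$ and $(0,1)$. Then $\beta_T(\delta)=\sqrt\lambda$. The algorithm picks the second context and has regret $1/2$, while the bound tends to $0$ with $\lambda$.

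### 3.3 Discussion

Table 1 compares the two proofs. The main saving is that $\Gamma_t$, which must be bounded for the regret sum anyway, also gives the confidence radius.

| Step | Chen *et al.* [2020] | This paper |
|---|---|---|
| Sketch | Cited FD error bounds | One update (Property 1) |
| Estimation error | Noise and bias split in two matrix norms | One loss recursion |
| Concentration | Cited vector self-normalized inequality | One scalar Gaussian integral |
| Potential | Determinant bound and corrected recursion | One telescoping product |

*Table 1: Ingredients of the two analyses.*

The original determinant calculations assume that the sketch has rank at most $m$, which fails for $\ell=2m$. In that case Lemma 1 of Chen *et al.*, which asserts $\sum_t\min\{1,w_t^2\}\le2\gamma(m)$, is false. To see this, take $\lambda=1$ and orthonormal vectors $u_1,\dots,u_{2m}$. Play $u_1,\dots,u_m$, and then $2^{j/2}u_1,\dots,2^{j/2}u_{2m}$ for $j=1,\dots,10$. Each shrink empties the sketch and doubles $\alpha_t$, so every $w_t$ equals $1$. The sum is $21m$, whereas $2\gamma(m)=2m\log21505<20m$. Appendix B shows that the regret bound holds nonetheless.

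Theorem 1 also has a version that needs no advance bound on $\Delta_T$. In round $t$, use the exploration parameter $\big(S^2\alpha_{t-1}+R^2(2\log(1/\delta)+\Gamma_{t-1})\big)^{1/2}$. The proof applies round by round, and the bound holds with $\beta^2$ replaced by the right side of (2).

## 4 Conclusions

The regret bound of CBSCFD follows from a loss recursion, a scalar supermartingale and a telescoping product of eigenvalues. Working only with the sketched matrix shortens the proof, accommodates the doubled buffer, and shows that the dimension term in the confidence radius can be removed.

## A Proof of Lemmas

*Proof of Lemma 1.* We adapt the ridge regression identity [Zhdanov and Vovk, 2009]. Let
$$F_t(\theta)=\|\theta\|_{\widehat V_t}^2-2\sum_{s\le t}y_sx_s^\top\theta+\sum_{s\le t}y_s^2=\min F_t+\|\theta-\widehat\theta_t\|_{\widehat V_t}^2 .$$
Then $F_0(\theta)=\lambda\|\theta\|_2^2$, and Property 1 says that
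$$0\le F_t(\theta)-F_{t-1}(\theta)-(y_t-x_t^\top\theta)^2\le\delta_t\|\theta\|_2^2 .$$
The upper bound gives $F_t(\theta_*)\le S^2\alpha_t+\sum_{s\le t}\eta_s^2$. The lower bound gives, for every $\theta$,
$$F_t(\theta)-\min F_{t-1}\ge\|\theta-\widehat\theta_{t-1}\|_{\widehat V_{t-1}}^2+(y_t-x_t^\top\theta)^2\ge\frac{(\eta_t-e_t)^2}{1+w_t^2}.$$
The last step is Cauchy–Schwarz applied to $\eta_t-e_t=x_t^\top(\theta-\widehat\theta_{t-1})+(y_t-x_t^\top\theta)$. Hence $\min F_t\ge\sum_{s\le t}(\eta_s-e_s)^2/(1+w_s^2)$. Subtract this from the bound on $F_t(\theta_*)$. □

*Proof of Lemma 2.* This is an adaptive mixture in the sense of Flynn *et al.* [2023]. If $R=0$, the noise vanishes and $D_t(\mathbf c)\le0$. Otherwise let $\xi=c_t+Rw_tg$, where $g$ is an independent standard normal variable. A Gaussian integral gives
$$K_t:=\mathbb E_g\exp\frac{\eta_t^2-(\eta_t-\xi)^2}{2R^2}=\frac1{\sqrt{1+w_t^2}}\exp\Big[\frac1{2R^2}\Big(\eta_t^2-\frac{(\eta_t-c_t)^2}{1+w_t^2}\Big)\Big].$$
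For fixed $g$, the integrand is $\exp(\xi\eta_t/R^2-\xi^2/(2R^2))$, whose $\mathbb E_t$-expectation is at most $1$. So $\mathbb E_tK_t\le1$, and
$$\prod_{s\le t}K_s=\exp\Big(\frac{D_t(\mathbf c)}{2R^2}-\frac{\Gamma_t}2\Big)$$
is a nonnegative supermartingale starting at $1$. Apply Ville's inequality. □

*Proof of Lemma 3.* We track eigenvalue increments as in Carpentier *et al.* [2020], but count only those caused by insertions. Put
$$\varepsilon_{t,i}=\nu_i(M_t)-\nu_i(\widehat V_{t-1})\ge0,\qquad b_{t,i}=\lambda+\sum_{s\le t}\varepsilon_{s,i}.$$
Since $M_t\preceq\widehat V_t$, induction gives $b_{t,i}\le\nu_i(\widehat V_t)$. Therefore
$$1+w_t^2=\frac{\det M_t}{\det\widehat V_{t-1}}=\prod_i\Big(1+\frac{\varepsilon_{t,i}}{\nu_i(\widehat V_{t-1})}\Big)\le\prod_i\frac{b_{t,i}}{b_{t-1,i}},$$
and so $\Gamma_t\le\sum_i\log(b_{t,i}/\lambda)$.

Taking traces gives $\sum_i(b_{t,i}-\lambda)=\sum_{s\le t}\|x_s\|_2^2\le TL^2$. By concavity of the logarithm, the terms $\log(b_{t,i}/\lambda)$ with $i\le n$ thus sum to at most $\gamma(n)$, for any $n\ge0$.

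The sketch never has more than $\ell$ rows. So for $i>\ell$ we have $\nu_i(M_s)=\nu_i(\widehat V_{s-1})=\alpha_{s-1}$ in every round $s$, and these terms vanish. This proves the first claim. If $t=0$ or round $t$ shrinks, then $b_{t,i}\le\nu_i(\widehat V_t)=\alpha_t$ for $i\ge m$. Taking $n=m-1$ proves the second. □

## B Proof of Theorem 2 for Every Buffer Size

Let $G=\log(1+TL^2/(m\lambda))$. By (1), it suffices to show $\sum_tr_t^2\le8\beta^2mG$.

Suppose first that $G\le3$, so that $\exp(G)-1\le8G$ by convexity. Mean rewards are nonnegative, so $r_t\le LS\le\beta L/\sqrt\lambda$. Hence $\sum_tr_t^2\le\beta^2m(\exp(G)-1)\le8\beta^2mG$.

Now let $G>3$. Then
$$\gamma(m-1)\le(m-1)G+1,\qquad \gamma(2m)=2m\log\frac{1+\exp(G)}2\le2mG-m.\tag{4}$$
The first inequality is trivial for $m=1$, and otherwise follows from $\gamma(m-1)\le(m-1)\big(G+\log\frac m{m-1}\big)$. The second uses $(1+\exp(-3))/2<\exp(-1/2)$.

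Let $\tau$ be the last round that shrinks, or $0$ if there is none, and put $B=R^2(2\log(2/\delta)+\Gamma_\tau)$. Apply Lemma 2 to $\mathbf e$ and to $\mathbf e/2$, each with failure probability $\delta/2$. The lemma is uniform in $t$, so with probability at least $1-\delta$ both $D_t(\mathbf e)$ and $D_t(\mathbf e/2)$ are at most $B$ for all $t\le\tau$. We work on this event.

Since $G>1+2\log2$, Lemma 3 and (4) give $\Gamma_\tau+2\log2\le mG+d\log(\alpha_T/\lambda)$. Hence
$$B+S^2\alpha_T\le\beta_T(\delta)^2\le\beta^2 .$$
By Lemma 1, inequality (3) therefore holds in every round $t\le\tau$.

Expanding the squares gives
$$2D_\tau(\mathbf e/2)-D_\tau(\mathbf e)=\sum_{t\le\tau}\frac{w_t^2\eta_t^2+e_t^2/2}{1+w_t^2}.$$
Lemma 1 also gives $-D_\tau(\mathbf e)\le S^2\alpha_T$. Thus
$$\sum_{t\le\tau}\frac{e_t^2}{1+w_t^2}\le4B+2S^2\alpha_T\le4\beta^2 .$$

Each round after $\tau$ adds a row without filling the buffer. So there are at most $2m-1$ such rounds, and each has $r_t^2\le1\le\beta^2$. Sum (3) over $t\le\tau$ and add these rounds. Using $2\beta^2+1\le3\beta^2$, $\Gamma_\tau\le\gamma(2m)$ and (4), we obtain
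$$\sum_{t\le T}r_t^2\le\beta^2\big(8+3\gamma(2m)+2m-1\big)\le\beta^2(6mG+7-m)\le8\beta^2mG,$$
where the last step holds because $7-m\le6\le2mG$. □
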